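# When trimming destroys robustness: two-sample tests of high-dimensional mean vectors under dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to protect a high-dimensional two-sample test from outlying cells is to use trimmed means and weight them by their own precision matrix. This paper asks how much cell-wise contamination the resulting max-type test tolerates. We consider normal data with a known, well-conditioned covariance matrix, a fixed trimming level and $\ln p=o(n^{1/7})$. Up to logarithmic factors, the tolerated proportion is $n^{-1/2}$ divided by the $L_1$-norm of the weight matrix. For every trimming level and every $\gamma<1/2$, this norm can exceed a multiple of $p^\gamma$ although the precision matrix of the data has at most 12 nonzero entries per row. If $p\asymp n^\beta$ with $\beta>1$, the size of the test can then tend to 1 when only a vanishing fraction of the variables contain an outlier, while the untrimmed test keeps its level on the same data. When three variables per vertex are allowed, an infinite connected graph of bounded degree excludes such a blow-up if and only if its growth is subexponential. For precision matrices with $s$ nonzero entries per row, $s$ large, the critical trimming level has order $s^{-1/2}\ln s$. We also construct weights that attain any prescribed efficiency below 1 with a norm that does not grow with $p$.

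*AMS subject classifications:* 62H15, 62F35

*Keywords:* Cell-wise contamination; Graph growth; Sparse precision matrix; Trimmed mean; Two-sample mean test

## 1. Introduction

Studies in genomics and proteomics often record far more variables than subjects, and a few cells of each variable may be grossly wrong. Almost every subject then carries an outlier [1], so inference has to be protected one variable at a time.

We consider the comparison of two mean vectors in this situation. The clean data are independent samples of sizes $n_1$ and $n_2$ from $\mathcal N_p(\mu_1,\Sigma)$ and $\mathcal N_p(\mu_2,\Sigma)$, and the hypotheses are

$$\mathcal H_0:\mu_1=\mu_2\quad\text{vs.}\quad\mathcal H_1:\mu_1\ne\mu_2 .$$

Let $\Omega=\Sigma^{-1}$. For sparse alternatives, Cai et al. [3] use the largest standardized coordinate of $\Omega(\bar X-\bar Y)$. Wang et al. [16] replace the sample means by coordinatewise $\eta$-trimmed means, and $\Omega$ by the precision matrix $\Omega_\eta$ of these trimmed means. Their theory lets the trimming levels tend to zero and transfers a bound on the $L_1$-norm of $\Omega$ to $\Omega_\eta$. Their simulations use nonvanishing levels.

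Trimming thus plays two roles: it limits the effect of an outlier on one coordinate, and it changes the weights that combine the coordinates. Does the test become more robust as a result?

We show that it can become much less robust. Heuristically, light trimming adds a small multiple $aI$ to $\Sigma$, so that $\Omega_\eta\approx\Omega(I+a\Omega)^{-1}$. The weights that this matrix puts on distant variables are small in Euclidean norm, but they may be spread over exponentially many variables. Sampling errors in those variables cancel, whereas contamination biases can add up. We determine when this happens, in terms of both the dependence graph and the trimming level.

Gaussian approximations for maxima of trimmed or Winsorized means under contamination are given in [10, 13]; these concern coordinatewise maxima, with no precision weighting. The closest work on $\Omega_\eta$ is that of Morrison et al. [11], extended in [14]. They show that smooth coordinatewise transformations of a weakly dependent normal vector leave the entries of the precision matrix outside the graph small. Their error bounds involve the dimension and do not control row sums. We show that row sums can grow almost as fast as a bounded spectrum permits.

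Our upper bounds adapt classical arguments for the decay of inverses [5, 6]; Hall and Jin [8] used decay of inverses for precision-weighted tests. Tessera [15] showed that on nonamenable groups the inverse of a sparse matrix need not have summable rows. Here summability is lost by a matrix that is close to the sparse matrix $\Omega$ itself.

Section 2 sets up the tests. Section 3 relates their size to the weights, and the weights to the dependence graph. Section 4 identifies the critical trimming level, and Section 5 treats the choice of weights. Section 6 discusses limitations. Proofs are in the Appendix.

## 2. Methodology

For a matrix $A$, let $\|A\|_{L_1}$ be the largest absolute column sum, $\|A\|_{\rm op}$ the spectral norm, and $A^{\circ k}$ the $k$th entrywise power. The $j$th unit vector is $e_j$. Constants $c,C>0$ may change from line to line and never depend on $n$ or $p$. Since the tests of [3, 16] are invariant under rescaling of the variables, we take $\Sigma$ to be a correlation matrix.

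### 2.1. Covariance matrix of the trimmed means

Fix $\eta\in(0,1/2)$. The vector $\bar X_\eta$ is obtained by deleting the $\lfloor n_1\eta\rfloor$ smallest and the $\lfloor n_1\eta\rfloor$ largest values of each variable and averaging the rest; $\bar Y_\eta$ is defined likewise. Put

$$t=\Phi^{-1}(1-\eta),\qquad \psi(x)=\frac{\max\{-t,\min(x,t)\}}{1-2\eta}.$$

The asymptotic covariance matrix of the trimmed means is $\Sigma_\eta=\operatorname{cov}\{\psi(U)\}$, where $U\sim\mathcal N_p(0,\Sigma)$ and $\psi$ acts coordinatewise [16]. Let $\Omega_\eta=\Sigma_\eta^{-1}$. The value $\eta=0$ refers to sample means, with $\Sigma_0=\Sigma$.

The excess variance of a single trimmed mean is

$$a=a(\eta)=\operatorname{var}\{\psi(Z)\}-1>0,\qquad Z\sim\mathcal N(0,1).$$

For instance, $a(0.05)\approx0.026$ and $a(0.25)\approx0.195$.

**Lemma 1.** *There are numbers $a_k\ge0$, for odd $k\ge3$, that depend only on $\eta$, sum to $a$, and satisfy*

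$$\Sigma_\eta=\Sigma+\Xi,\qquad \Xi=\sum_k a_k\Sigma^{\circ k},\qquad 0\preceq\Xi\preceq a\|\Sigma\|_{\rm op}I .$$

*As $\eta\to0$, one has $a\sim2\eta/\ln(1/\eta)$ and $a_k/a\to0$ for each $k$.*

### 2.2. Weighted test statistics

Let $n=n_1n_2/(n_1+n_2)$. For a nonrandom $p\times p$ matrix $W$ with rows $w_1^\top,\dots,w_p^\top$, define

$$T_\eta(W)=n\max_j\frac{\{w_j^\top(\bar X_\eta-\bar Y_\eta)\}^2}{w_j^\top\Sigma_\eta w_j},\qquad \Gamma(W)=\max_j\frac{\|w_j\|_1}{\|w_j\|_2}.$$

The test $\Pi_\eta(W)$ rejects $\mathcal H_0$ at nominal level $\alpha$ when

$$T_\eta(W)\ge 2\ln p-\ln\ln p-\ln\pi-2\ln\ln\{1/(1-\alpha)\}.$$

Thus $\Pi_0(\Omega)$ is the oracle test of [3], and $\Pi_\eta(\Omega_\eta)$ is that of [16].

Under *$\varepsilon$-contamination*, the first sample consists of the values

$$X_{kl}=(1-B_{kl})U_{kl}+B_{kl}V_{kl}.$$

Here the $U_k$ are the clean observations, the $V_k$ are iid with an arbitrary distribution on $\mathbb R^p$, and the $B_{kl}$ are independent Bernoulli variables with means at most $\varepsilon$. The three arrays are independent. The second sample is contaminated in the same way.

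We speak of *normal contamination with signs $z\in\{-1,1\}^p$* if all the Bernoulli means equal $\varepsilon$ and the outliers in the two samples follow $\mathcal N_p(\mu_1+5z,I)$ and $\mathcal N_p(\mu_2-5z,I)$. Outliers of this size are used in the simulations of [16].

## 3. Theoretical analysis

### 3.1. Size under cell-wise contamination

We use the following conditions.

- **Condition 1:** The eigenvalues of $\Sigma$ lie in $[K^{-1},K]$ for a constant $K>1$.
- **Condition 2:** $n_1\asymp n_2$, $p\to\infty$ and $\{\ln(pn)\}^7/n\to0$.
- **Condition 3:** The singular values of $W$ are bounded away from $0$ and $\infty$.

By Lemma 1, Condition 1 implies Condition 3 for $W=\Omega_\eta$. It also gives $\Gamma(\Omega_\eta)\asymp\|\Omega_\eta\|_{L_1}\le K\sqrt p$.

**Theorem 1.** *Fix $\eta\in(0,1/2)$. Suppose that $\mathcal H_0$ and Conditions 1–3 hold.*

*(a) If $\varepsilon\,\Gamma(W)\sqrt{n\ln p}\to0$, the rejection probability of $\Pi_\eta(W)$ tends to $\alpha$, uniformly over $\varepsilon$-contaminations.*

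*(b) If $\varepsilon\,\Gamma(W)\sqrt{n/\ln p}\to\infty$, it tends to $1$ under normal contamination with suitable signs.*

*(c) If $\varepsilon\,\Gamma(W)\sqrt n\,\ln(pn)\to0$, the rejection probability of the untrimmed test $\Pi_0(W)$ tends to $\alpha$ under normal contamination with any signs.*

The robustness of $\Pi_\eta(\Omega_\eta)$ is therefore governed by $\|\Omega_\eta\|_{L_1}$.

### 3.2. Role of the dependence graph

Let $G$ be an infinite connected graph of bounded degree, whose vertices we call sites. Let $N_L$ be the largest number of sites at distance exactly $L$ from a single site. The graph has *subexponential growth* if $N_L^{1/L}\to1$.

Let $\mathcal M(G,d,K)$ be the class of correlation matrices, of any dimension, that satisfy Condition 1 and the following requirement. The variables can be placed on the sites, at most $d$ per site, so that $\Omega_{jl}=0$ unless variables $j$ and $l$ occupy equal or adjacent sites.

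**Theorem 2.** *Fix $\eta\in(0,1/2)$.*

*(a) For every $\theta\in(0,1)$ there are constants $K$ and $c$, depending only on $\eta$ and $\theta$, with the following property. For every $L\ge1$, some $\Sigma\in\mathcal M(G,3,K)$ of dimension $N_L\le p\le3\sum_{i=0}^LN_i$ satisfies*

$$\|\Omega_\eta\|_{L_1}\ge c\,\theta^L\sqrt{N_L}.$$

*(b) For every $K$ there are constants $\theta\in(0,1)$ and $C$, depending only on $\eta$ and $K$, such that every $\Sigma\in\mathcal M(G,d,K)$ satisfies*

$$\|\Omega_\eta\|_{L_1}\le C\sqrt d\,\sup_{L\ge0}\theta^L\sqrt{N_L}.$$

*Consequently, for $d\ge3$, the norm $\|\Omega_\eta\|_{L_1}$ is bounded on $\mathcal M(G,d,K)$ for every $K$ if and only if $G$ has subexponential growth.*

**Remark 1.** Banded precision matrices are models on a path. They include all three simulation designs of [16], so the blow-up cannot occur in those designs.

On the 3-regular tree, $N_L=3\cdot2^{L-1}$. For every $\gamma<1/2$, part (a) then gives well-conditioned models with $\|\Omega_\eta\|_{L_1}\ge cp^\gamma$ in which $\Omega$ has at most 12 nonzero entries per row. This has the following consequence.

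**Corollary 1.** *Fix $\eta\in(0,1/2)$ and $\beta>1$, and let $n_1\asymp n_2\to\infty$. There are correlation matrices of dimension $p\asymp n^\beta$ that satisfy Condition 1 and whose inverses have at most 12 nonzero entries per row, and there is a normal contamination with $n\varepsilon\to0$, such that under $\mathcal H_0$:*

*(a) the rejection probability of $\Pi_\eta(\Omega_\eta)$ tends to $1$;*

*(b) the rejection probabilities of $\Pi_0(\Omega)$ and $\Pi_\eta(\Omega)$ tend to $\alpha$.*

Since $n\varepsilon\to0$, the expected fraction of variables that contain even one outlier tends to zero.

## 4. Trimming level

The constant $K$ in Theorem 2(a) depends on $\eta$. We now fix the spectrum and ask how much trimming is safe.

For $0<\lambda_-<1<\lambda_+$, let $\mathcal U(s,\lambda_-,\lambda_+)$ be the class of correlation matrices whose inverses have eigenvalues in $[\lambda_-,\lambda_+]$ and at most $s$ nonzero entries per row. Put $\Theta=(\lambda_+-\lambda_-)/4$.

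**Theorem 3.** *For every $\delta\in(0,1)$ there is $\eta_0=\eta_0(\delta,\lambda_-,\lambda_+)>0$ such that the following hold for all $\eta\in(0,\eta_0]$, $s\ge1$ and $\gamma\in[0,1/2)$.*

*(a) If $a\Theta s^{1/2-\gamma}\le1-\delta$, then $\|\Omega_\eta\|_{L_1}\le(4\lambda_+/\delta)\sqrt s\,p^\gamma$ throughout $\mathcal U(s,\lambda_-,\lambda_+)$.*

*(b) If $\lambda_\pm=(1\pm\Theta)^2$ with $\Theta<1$, and $a\Theta s^{1/2-\gamma}\ge1+\delta$, then $\|\Omega_\eta\|_{L_1}/p^\gamma$ is unbounded on $\mathcal U(s,\lambda_-,\lambda_+)$.*

**Remark 2.** For the intervals in (b), the transition from bounded to polynomially large norms occurs at $a\Theta\sqrt s=1$. By Lemma 1, this corresponds to

$$\eta\sim\frac{\ln s}{4\Theta\sqrt s},\qquad s\to\infty .$$

Every interval with $\lambda_-<1<\lambda_+$ contains one of those in (b). The order $s^{-1/2}\ln s$ of the critical level is therefore the same for all of them.

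Part (b) rests on the following result for Gaussian Markov trees, which is valid at any trimming level.

**Proposition 1.** *Let $b\ge2$ be an integer and $0<\rho<b^{-1/2}$. Index the variables by the ball of radius $L\ge1$ about a vertex $o$ of the $(b+1)$-regular tree, and let $\Sigma_{uv}=\rho^{\operatorname{dist}(u,v)}$. Then $\Omega$ has at most $b+2$ nonzero entries per row, and its eigenvalues lie between $(1-\rho\sqrt b)^2/(1-\rho^2)$ and $(1+\rho\sqrt b)^2/(1-\rho^2)$. If*

$$a(\rho b^{1-\gamma_0}-2)>1\tag{1}$$

*for some $\gamma_0\in[0,1/2)$, there are $\gamma\in(\gamma_0,1/2)$ and $c>0$, independent of $L$, such that $\|\Omega_\eta\|_{L_1}\ge cp^\gamma$.*

For example, take $b=200$ and $\rho=0.04$, so that the condition number is at most about 13. By Theorem 3(a), the norm is bounded for all sufficiently small $\eta$. By (1), it grows polynomially for $\eta=0.25$. In this model heavier trimming lowers the tolerance of the test by a power of $p$.

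## 5. Choice of weights

The reason to use $\Omega_\eta$ is efficiency. Define

$$\operatorname{eff}_j(w)=\frac{(e_j^\top w)^2}{(\Omega_\eta)_{jj}\;w^\top\Sigma_\eta w}\le1 .$$

For clean data and a mean difference in coordinate $j$ alone, this is the squared standardized signal obtained with weights $w$, relative to that obtained with $\Omega_\eta e_j$. The next theorem shows that a small loss of efficiency restores robustness, and that some loss is unavoidable.

**Theorem 4.** *Fix $\eta\in(0,1/2)$.*

*(a) Suppose that Condition 1 holds and that $\Omega$ has at most $s$ nonzero entries per row. Let $\kappa$ be the condition number of $\Sigma$, put $\varrho=a\kappa/(1+a\kappa)$, and define*

$$W_m=(1-\varrho)\,\Omega\sum_{i=0}^m\{I-(1-\varrho)\Sigma_\eta\Omega\}^i,\qquad m\ge0 .$$

*Then $W_m$ satisfies Condition 3, and $\Gamma(W_m)\le C^{m+1}$ with $C=C(\eta,K,s)$. For every $j$,*

$$\operatorname{eff}_j(W_me_j)\ge1-\Big(\frac{\varrho^{m+1}}{2-\varrho^{m+1}}\Big)^2 .$$

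*(b) In the setting of Proposition 1, assume (1) and let $\gamma$ be the exponent obtained there. If $0<\tau\le1/2$ and $\operatorname{eff}_o(w)\ge1-\tau$, then*

$$\|w\|_1/\|w\|_2\ge c\min\{p^\gamma,\ \tau^{-\gamma/(1-2\gamma)}\},$$

*where $c$ does not depend on $L$, $\tau$ or $w$.*

**Remark 3.** By (a), efficiency $1-\tau$ is attainable with $\Gamma$ bounded by a power of $1/\tau$, whatever the dimension. By (b), a power of $1/\tau$ is necessary in general. In particular, in the model of (b), any sequence of weights whose efficiency tends to 1 as $p\to\infty$ has $\Gamma\to\infty$.

**Remark 4.** The choice $m=0$ gives $\Pi_\eta(\Omega)$, which weights the trimmed means by the precision matrix of the *untrimmed* data. It has $\Gamma\le\sqrt s$. With 5% trimming and $\kappa\le10$, its efficiency exceeds 98.6%.

## 6. Conclusion and discussion

Weighting trimmed means by their own precision matrix can undo the protection that trimming provides. Sparsity and good conditioning of $\Omega$ do not prevent this. Subexponential growth of the graph does, and so do sufficiently light trimming and the weights of Theorem 4(a). These findings do not contradict the theorems of [16], which assume vanishing trimming levels. They show that the transfer of $L_1$ bounds used there does not extend to a fixed level.

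The results have several limits. They concern normal data, a common trimming level and known $\Sigma$. Theorems 1(b) and 4(b) also apply conditionally to weights computed from separate data. We have not analyzed weights estimated from the test samples themselves, for example by CLIME [2], whose regularization may reduce $\Gamma$.

The thresholds in parts (a) and (b) of Theorem 1 differ by a factor $\ln p$. We do not know whether the equivalence in Theorem 2 holds with one variable per site. Finally, the effect is asymptotic and can require large degrees or large condition numbers: at 5% trimming, (1) needs $b>1600$.

## Appendix. Proof of main results

### A.1. Lemmas

The first lemma collects published results.

**Lemma A.1.**

*(i) [9, Chapter 5] Entrywise products of correlation matrices are correlation matrices. If $R$ is a correlation matrix, then $\|A\circ R\|_{\rm op}\le\|A\|_{\rm op}$ for every $A$.*

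*(ii) [12] Let $Z$ be a normal vector whose covariance matrix has norm at most $K$. For Lipschitz $F$ and $q\ge2$,*

$$\|F(Z)-\mathrm EF(Z)\|_{L^q}\le C\sqrt{Kq}\,\big\|\,\|\nabla F(Z)\|_2\big\|_{L^q}.$$

*(iii) [4, Proposition 2.1] Consider $n$ independent centered vectors in $\mathbb R^p$ whose coordinates have uniformly bounded sub-exponential norms and average variances bounded away from zero. Uniformly over hyperrectangles, the law of their normalized sum differs from the normal law with the same covariance by $O[\{\ln^7(pn)/n\}^{1/6}]$.*

*(iv) [3, Theorem 1] Let $Z$ be a centered normal vector in $\mathbb R^p$ whose covariance eigenvalues are bounded away from $0$ and $\infty$. As $p\to\infty$, the distribution function of $\max_jZ_j^2/\operatorname{var}(Z_j)-2\ln p+\ln\ln p$ tends to $\exp(-\pi^{-1/2}e^{-x/2})$.*

We also use the fact that, because $\Omega_\eta$ is symmetric,

$$\|\Omega_\eta\|_{L_1}\ge\|y\|_\infty/\|\Sigma_\eta y\|_\infty\qquad\text{for all }y\ne0.\tag{A.1}$$

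**Proof of Lemma 1.** Let $H_k$ be the orthonormal Hermite polynomials and put $a_k=[\mathrm E\{\psi(Z)H_k(Z)\}]^2$. The even coefficients vanish, and $a_1=1$ because $\mathrm E\{Z\psi(Z)\}=\mathrm E\psi'(Z)=1$. Mehler's formula gives the expansion of $\Sigma_\eta$, and Lemma A.1(i) gives the bounds on $\Xi$.

The function $g(x)=x-(1-2\eta)\psi(x)$ vanishes on $[-t,t]$. By the Cauchy–Schwarz inequality, as $\eta\to0$,

$$\{\mathrm E(gH_k)\}^2\le\mathrm E(g^2)\,\mathrm E\{H_k^2\mathbf 1(|Z|>t)\}=o(\mathrm Eg^2)$$

for each $k$. Now $(1-2\eta)^2a_k=\{\mathrm E(gH_k)\}^2$ for $k\ge3$, and $(1-2\eta)^2a=\mathrm Eg^2-\{\mathrm E(gH_1)\}^2$. Hence $a_k/a\to0$ and $a\sim\mathrm Eg^2\sim4\eta/t^2\sim2\eta/\ln(1/\eta)$. □

### A.2. Proof of Theorem 1

Take $\mu_1=\mu_2=0$ and rescale the rows of $W$ so that $\|w_j\|_2=1$. Condition 3 is preserved, and $w_j^\top\Sigma_\eta w_j\asymp1$. Write $\Gamma=\Gamma(W)$ and $m=\lfloor n_1\eta\rfloor$. Bounds stated for the first sample hold equally for the second.

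Regard a trimmed mean as a function of one entry $x$, and order the other entries as $y_1\le\dots\le y_{n_1-1}$. Up to a term free of $x$, it equals

$$\frac{\max\{y_m,\min(x,y_{n_1-m})\}}{n_1-2m}.\tag{A.2}$$

*Step 1: clean data.* Let $R_l=\bar U_{\eta,l}-n_1^{-1}\sum_k\psi(U_{kl})$. This is an odd Lipschitz function of column $l$, so $\mathrm ER_l=0$. Almost everywhere,

$$\frac{\partial R_l}{\partial U_{kl}}=\frac{\mathbf 1(U_{kl}\text{ is retained})}{n_1-2m}-\frac{\mathbf 1(|U_{kl}|\le t)}{n_1(1-2\eta)} .$$

Let $M_l^+$ and $M_l^-$ count the entries of the column above $t$ and below $-t$. The two indicators disagree for at most $|M_l^+-m|+|M_l^--m|$ values of $k$. Therefore

$$\|\nabla R_l\|_2^2\le Cn^{-2}(1+|M_l^+-m|+|M_l^--m|).$$

The counts are binomial with mean $n_1\eta$, so the right-hand side has $L^{q/2}$-norm at most $Cn^{-3/2}q^{1/2}$. Moreover, $\|\nabla(w_j^\top R)\|_2^2=\sum_lw_{jl}^2\|\nabla R_l\|_2^2$. Minkowski's inequality and Lemma A.1(ii) give $\|w_j^\top R\|_{L^q}\le C(q/n)^{3/4}$. With $q=\ln p$, Condition 2 yields

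$$\sqrt n\max_j|w_j^\top R|=O_P\{(\ln p)^{3/4}n^{-1/4}\}=o_P\{(\ln p)^{-1/2}\}.\tag{A.3}$$

The variables $w_j^\top\psi(U_k)$ are centered and uniformly sub-Gaussian, by Lemma A.1(ii). Their covariance matrix $W\Sigma_\eta W^\top$ has eigenvalues bounded away from $0$ and $\infty$. By Lemma A.1(iii)–(iv), the statistic formed from the linear terms has the limit law in (iv). This statistic is $O_P(\ln p)$, so a perturbation of its square root by $o_P\{(\ln p)^{-1/2}\}$ changes it by $o_P(1)$. By (A.3), $T_\eta(W)$ has the same limit for clean data.

*Step 2: part (a).* Since $\Gamma\ge1$, we have $\varepsilon\to0$. Put $t'=\Phi^{-1}(1-\eta/4)$. By Hoeffding's inequality, with probability tending to 1 every column has fewer than $m/2$ replaced cells, fewer than $m/2$ clean values above $t'$, and fewer than $m/2$ clean values below $-t'$.

On this event, replace the cells one at a time. At each stage $-t'\le y_m\le y_{n_1-m}\le t'$ in (A.2). Hence

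$$|\bar X_{\eta,l}-\bar U_{\eta,l}|\le Cn^{-1}\sum_kB_{kl}.\tag{A.4}$$

The sum $S_j=\sum_{k,l}|w_{jl}|B_{kl}$ has independent terms in $[0,1]$ and mean at most $n_1\varepsilon\Gamma$. Thus $\mathrm Ee^{S_j}\le\exp(2n_1\varepsilon\Gamma)$, and $\max_jS_j\le2n_1\varepsilon\Gamma+2\ln p$ with probability at least $1-1/p$. Contamination therefore changes $\sqrt{T_\eta(W)}$ by

$$O_P(\sqrt n\,\varepsilon\Gamma+n^{-1/2}\ln p)=o_P\{(\ln p)^{-1/2}\},$$

whatever the outlying values. This proves (a).

*Step 3: part (c).* For clean sample means, Lemma A.1(iv) applies directly. Under normal contamination, $\max_{k,l}|V_{kl}-U_{kl}|=O_P\{\sqrt{\ln(pn)}\}$, so (A.4) holds with this additional factor. The argument of Step 2 then proves (c).

*Step 4: part (b).* Let $w$ be a row with $\|w\|_1=\Gamma$, and let $z$ be its vector of signs, with zeros assigned either sign. Let $\Lambda(x)$ be the expected trimmed mean of $n_1$ independent copies of $Z+5B$, where $B$ is Bernoulli with mean $x$. Then $\Lambda(0)=0$ and $\mathrm E(w^\top\bar X_\eta)=\Gamma\Lambda(\varepsilon)$. By (A.2),

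$$\Lambda'(x)=\frac{n_1}{n_1-2m}\,\mathrm E\int_{y_m}^{y_{n_1-m}}\{\Phi(u)-\Phi(u-5)\}\,du .$$

The density of $Z+5B$ is bounded, and its $\eta$- and $(1-\eta)$-quantiles lie in $[-t,t+5]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the interval of integration has length at least $c$ and lies in $[-t-1,t+6]$ with probability tending to 1, uniformly in $x$. Thus $\Lambda(\varepsilon)\ge c\varepsilon$ for large $n$.

Given the $B_{kl}$, the variance of $w^\top\bar X_\eta$ is at most $C/n$ by Lemma A.1(ii). Its conditional mean is a sum of independent terms, one for each column. Changing one $B_{kl}$ changes this mean by at most $5|w_l|/(n_1-2m)$, so its variance is also at most $C/n$ by the Efron–Stein inequality.

The second sample has a bias of the opposite sign. Consequently $\sqrt{T_\eta(W)}\ge c\sqrt n\,\varepsilon\Gamma-O_P(1)$. The critical value is $O(\ln p)$, and (b) follows. □

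### A.3. Proof of Theorem 2 and Corollary 1

**Part (a).** Put $\beta=\sqrt\theta$. Constants in this part depend only on $\eta$ and $\beta$.

*Step 1: a Markov field on a tree.* Choose a site $o$ with $N_L$ sites at distance $L$. In a breadth-first search tree rooted at $o$, keep only these sites, which become the leaves, and their ancestors. Write $|v|$ for the depth of $v$, $v^-$ for its parent, and $m_v$ for the fraction of leaves that equal $v$ or descend from it. The ratios $\pi_v=m_v/m_{v^-}$ sum to 1 over the children of any vertex that is not a leaf.

Let $P$ be the matrix whose only nonzero entries are $P_{v,v^-}=\beta\sqrt{\pi_v}$. Then $P^\top P=\beta^2Q$, where $Q$ is the coordinate projection onto the vertices that are not leaves. Let $D$ be diagonal with $D_{oo}=1$ and $D_{vv}=1-\beta^2\pi_v$ otherwise. Define

$$R=(I-P)^{-1}D(I-P^\top)^{-1}.$$

This is the correlation matrix of the Markov field with edge correlations $\beta\sqrt{\pi_v}$, so $R_{uv}$ is the product of these numbers along the path from $u$ to $v$. The matrix $R^{-1}$ is supported on the diagonal and the edges. Its eigenvalues lie in $[(1-\beta)^2,(1+\beta)^2/(1-\beta^2)]$.

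*Step 2: three variables per site.* Let $\mathbf 1=(1,1,1)^\top$ and $J=\mathbf 1\mathbf 1^\top$. For $h\in(0,1/3]$, to be fixed later, set

$$\Sigma=(1-h)\,I\otimes\tfrac12(3I_3-J)+h\,R\otimes J .$$

This is a correlation matrix. It acts as $3hR$ on vectors $y\otimes\mathbf 1$ and as $3(1-h)/2$ times the identity on their orthogonal complement. Hence $\Sigma\in\mathcal M(G,3,K)$ with $K=K(h,\beta)$, and its dimension is as stated.

Let $f(x)=\sum_{k\ge3}a_kx^k$, so that $|f(x)|\le a|x|^3$ on $[-1,1]$. The correlation within a site is $(3h-1)/2\in[-1/2,0]$. By Lemma 1,

$$\Sigma_\eta(y\otimes\mathbf 1)=\nu\,(Sy)\otimes\mathbf 1,\qquad S=I+h'R+\Delta,$$

where $\nu=f(1)+2f\{(3h-1)/2\}\in[3a/4,a]$ and $h'=3h/\nu$. The matrix $\Delta$ has zero diagonal, and for $u\ne v$,

$$0\le\Delta_{uv}=3f(hR_{uv})/\nu\le4h^3R_{uv}^3 .$$

*Step 3: a weighted norm.* Put $g_v=\beta^{-2|v|}\sqrt{m_v}$ and $\|x\|_*=\max_v|x_v|/g_v$. Direct substitution shows that the induced norms satisfy $\|P\|_*\le\beta^3$ and $\|P^\top\|_*\le\beta^{-1}$.

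The quantity $R_{uv}^3g_v/g_u$ is a product over the path from $u$ to $v$, which first ascends and then descends. An ascending step from $x$ contributes $\beta^5\pi_x\le\beta$. A descending step to $x$ contributes $\beta\pi_x^2$, and these contributions sum to at most $\beta$ over the children of a vertex. Therefore $\|\Delta\|_*\le4h^3/(1-\beta)^2$.

*Step 4: a test vector.* For $y=(I-P^\top)\xi$, we have

$$Sy=(I+A)\xi-P^\top\xi,\qquad A=h'(I-P)^{-1}D+\Delta(I-P^\top),$$

and $\|A\|_*\le Ch$. For small $h$, it follows that $\|\beta^{-2}P(I+A)\|_*\le(1+\beta)/2<1$. The equation

$$\xi=e_o+\beta^{-2}P(I+A)\xi$$

then has a solution with $\|\xi\|_*\le2/(1-\beta)$. Row $o$ of $P$ is zero, so $\xi_o=1$ and $P^\top\xi=Q(I+A)\xi$. Hence $Sy=(I-Q)(I+A)\xi$ is supported on the leaves, and

$$\|Sy\|_\infty\le C\beta^{-2L}N_L^{-1/2}.$$

At the root, $(Ry)_o=\{(I-P)^{-1}D\xi\}_o=1$ and $(Sy)_o=0$. Thus $y_o=-h'-(\Delta y)_o$, where $|(\Delta y)_o|\le Ch^3$. Fix $h$ so small that $|y_o|\ge h'/2$. Applying (A.1) to $y\otimes\mathbf 1$ proves (a).

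**Part (b).** We use the conjugation argument of [5]. Fix a variable $j$. Let $M$ be the diagonal matrix with entries $e^{\zeta L(l)}$, where $L(l)$ is the distance between the sites of $j$ and $l$.

The matrix $\Omega$ is block tridiagonal with respect to $L(\cdot)$, so $\|M\Omega M^{-1}-\Omega\|_{\rm op}\le C\zeta$ for $0<\zeta\le1$. For small $\zeta$, inversion gives $\|M\Sigma M^{-1}-\Sigma\|_{\rm op}\le C\zeta$. Next,

$$M\Sigma^{\circ k}M^{-1}-\Sigma^{\circ k}=(M\Sigma M^{-1}-\Sigma)\circ\Sigma^{\circ(k-1)} .$$

By Lemmas 1 and A.1(i), $\|M\Sigma_\eta M^{-1}-\Sigma_\eta\|_{\rm op}\le(1+a)C\zeta$. Choose $\zeta$ so that this is at most $1/(2K)$. Since $\Sigma_\eta\succeq K^{-1}I$, we obtain $\|M\Omega_\eta e_j\|_2\le2K$. The Cauchy–Schwarz inequality at each distance gives

$$\|\Omega_\eta e_j\|_1\le2K\sum_{L\ge0}e^{-\zeta L}\sqrt{dN_L},$$

which proves (b) with $\theta=e^{-\zeta/2}$.

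The final assertion follows because $G$ has subexponential growth exactly when $\sup_L\theta^L\sqrt{N_L}<\infty$ for every $\theta<1$. □

**Proof of Corollary 1.** Choose $\gamma<1/2$ with $\beta\gamma>1/2$, where $\beta$ is now the exponent in the corollary. Apply Theorem 2(a) to the 3-regular tree, with $\theta=2^{\gamma-1/2}$ and $2^L\asymp n^\beta$. Then $p\asymp n^\beta$, $\Gamma(\Omega_\eta)\ge cp^\gamma$ and $\Gamma(\Omega)\le\sqrt{12}$. Take $\varepsilon=n^{-1-\delta}$ with $0<\delta<\beta\gamma-1/2$, and apply the three parts of Theorem 1. □

### A.4. Proof of Proposition 1

Let $A$ be the adjacency operator of the infinite tree, and let $R_x$ be the kernel $x^{\operatorname{dist}(u,v)}$. Entry by entry,

$$R_x\{(1+bx^2)I-xA\}=(1-x^2)I.\tag{A.5}$$

On $\ell_2$, the operator $A$ has norm $2\sqrt b$ [7], and $\Sigma$ is a principal submatrix of $R_\rho$. This gives the eigenvalue bounds. The matrix $(1-\rho^2)\Omega$ has entries $-\rho$ on the edges of the ball and diagonal entries $1+\{\deg(v)-1\}\rho^2$, with degrees taken in the ball. All its other entries vanish.

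For $\gamma\in[0,1/2)$, let $\varphi$ be the spherical function [7]: the function of $|v|=\operatorname{dist}(o,v)$ with $\varphi(o)=1$ and $A\varphi=(b^\gamma+b^{1-\gamma})\varphi$. It is a linear combination of $b^{-\gamma|v|}$ and $b^{-(1-\gamma)|v|}$, so $|\varphi(v)|\le Cb^{-\gamma|v|}$. Define

$$\omega_\gamma(x)=\frac{(1-xb^\gamma)(1-xb^{1-\gamma})}{1-x^2}.$$

For $k\ge3$, we have $b\rho^k<b^{-1/2}$. The operators $R_{\rho^k}$ are therefore uniformly bounded on $\ell_\infty$, and $c\le\omega_\gamma(\rho^k)\le1$. By (A.5), the bounded operator $\tilde\Xi=\sum_{k\ge3}a_kR_{\rho^k}$ satisfies

$$\tilde\Xi\varphi=\chi(\gamma)\varphi,\qquad\chi(\gamma)=\sum_{k\ge3}\frac{a_k}{\omega_\gamma(\rho^k)}\ge a .$$

The function $F(\gamma)=1+\chi(\gamma)\omega_\gamma(\rho)$ is continuous on $[0,1/2]$, and $F(1/2)>0$. By (1),

$$(1-\rho^2)\,\omega_{\gamma_0}(\rho)\le2-\rho b^{1-\gamma_0}<-1/a,$$

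so $F(\gamma_0)<0$. Fix a zero $\gamma\in(\gamma_0,1/2)$ of $F$. Then $\omega_\gamma(\rho)=-1/\chi(\gamma)\ne0$.

For $1\le r\le L$, let $x$ equal $\varphi$ where $|v|\le r$ and zero elsewhere. Put $y=\Omega x$, extended by zero to the infinite tree. Then $y=\omega_\gamma(\rho)\varphi$ where $|v|<r$, and $|y_v|\le Cb^{-\gamma r}$ elsewhere. Thus $x-\varphi$ and $y-\omega_\gamma(\rho)\varphi$ both have supremum norm $O(b^{-\gamma r})$. On the ball of radius $L$,

$$\Sigma_\eta y=x+\tilde\Xi y=F(\gamma)\varphi+O(b^{-\gamma r}).$$

Also $\|y\|_2\le C\|x\|_2$. Uniformly in $r$ and $L$, we have shown that

$$y_o=\omega_\gamma(\rho)\ne0,\qquad\|\Sigma_\eta y\|_\infty\le Cb^{-\gamma r},\qquad\|y\|_2\le Cb^{(1/2-\gamma)r}.\tag{A.6}$$

Take $r=L$, note that $p\asymp b^L$, and apply (A.1). □

### A.5. Proof of Theorem 3

**Part (a).** Let $1/q=1-\gamma$, and write $\|\cdot\|_q$ also for the operator norm on $\ell_q$. A symmetric matrix $A$ with at most $r$ nonzero entries per row has $\|A\|_{L_1}\le\sqrt r\,\|A\|_{\rm op}$. By the Riesz–Thorin theorem,

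$$\|A\|_q\le r^{1/2-\gamma}\|A\|_{\rm op}.\tag{A.7}$$

Put $r_\pm=(1+a\lambda_\pm)^{1/2}$ and $\zeta=(r_+-r_-)/(r_++r_-)\le a\Theta$. Let $Y=\{2\Omega-(\lambda_++\lambda_-)I\}/(4\Theta)$, whose spectrum lies in $[-1,1]$. The generating function of the Chebyshev polynomials $\mathsf T_i$ gives

$$(I+a\Omega)^{-1}=\frac1{r_+r_-}\Big\{I+2\sum_{i\ge1}(-\zeta)^i\,\mathsf T_i(Y)\Big\}.$$

The matrix $\mathsf T_i(Y)$ has spectral norm at most 1 and at most $s^i$ nonzero entries per row. By (A.7) and the hypothesis, $\|(I+a\Omega)^{-1}\|_q\le2/\delta$.

The matrix $\Delta=\Xi-aI$ is symmetric with zero diagonal. We have $|\Sigma_{jl}|\le1-1/\lambda_+$ for $j\ne l$, and $\sum_l\Sigma_{jl}^2\le\lambda_-^{-2}$. Hence

$$\|\Delta\|_q\le\|\Delta\|_{L_1}\le\lambda_-^{-2}\sum_{k\ge3}a_k(1-1/\lambda_+)^{k-2}.$$

By Lemma 1, the right-hand side is $o(a)$ as $\eta\to0$. Also $a\|\Omega\|_q\le a\lambda_+s^{1/2-\gamma}\le\lambda_+/\Theta$. Therefore $\|\Delta\Omega\|_q\le\delta/4$ for $\eta\le\eta_0(\delta,\lambda_-,\lambda_+)$.

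Since $\Omega_\eta=\Omega(I+a\Omega+\Delta\Omega)^{-1}$, a Neumann series gives $\|\Omega_\eta\|_q\le4\lambda_+\sqrt s/\delta$. Hölder's inequality, $\|\Omega_\eta e_j\|_1\le p^\gamma\|\Omega_\eta e_j\|_q$, completes the proof.

**Part (b).** Apply Proposition 1 with $b=s-2$ and $\rho=\Theta'/\sqrt b$, where $\Theta'=\Theta(1+\delta/2)/(1+\delta)<\Theta$. The hypothesis forces $s\ge(a\Theta)^{-2}$, which tends to infinity as $\eta\to0$. For small $\eta_0$, the model therefore belongs to $\mathcal U(s,\lambda_-,\lambda_+)$, and

$$a(\rho b^{1-\gamma}-2)\ge(1+\delta/2)\sqrt{b/s}-2a>1 .$$

Thus (1) holds with $\gamma_0=\gamma$, and $\|\Omega_\eta\|_{L_1}\ge cp^{\gamma'}$ for some $\gamma'>\gamma$ and all $L$. □

### A.6. Proof of Theorem 4

**Part (a).** By Lemma 1, the matrix $M=\Omega^{1/2}\Sigma_\eta\Omega^{1/2}$ has eigenvalues in $[1,1+a\kappa]$. Hence $A=I-\{I-(1-\varrho)M\}^{m+1}$ has eigenvalues in $[\ell,1]$, where $\ell=1-\varrho^{m+1}$. Summing the geometric series gives

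$$W_m=\Omega^{1/2}M^{-1}A\,\Omega^{1/2}.$$

So $W_m$ is symmetric and $(1-\varrho)\Omega_\eta\preceq W_m\preceq\Omega_\eta$, which implies Condition 3. With $x=M^{-1/2}\Omega^{1/2}e_j$, Kantorovich's inequality yields

$$\operatorname{eff}_j(W_me_j)=\frac{(x^\top Ax)^2}{\|x\|_2^2\,\|Ax\|_2^2}\ge\frac{4\ell}{(1+\ell)^2},$$

which is the stated bound.

Finally, $I-(1-\varrho)\Sigma_\eta\Omega=\varrho I-(1-\varrho)\Xi\Omega$, with $\|\Xi\|_{L_1}\le aK^2$ and $\|\Omega\|_{L_1}\le K\sqrt s$. Therefore

$$\|W_m\|_{L_1}\le(m+1)K\sqrt s\,(1+aK^3\sqrt s)^m,$$

and the bound on $\Gamma(W_m)$ follows.

**Part (b).** Let $w^*=\Omega_\eta e_o$, and scale $w$ so that its $o$th entry equals $(\Omega_\eta)_{oo}$. Then

$$(w-w^*)^\top\Sigma_\eta(w-w^*)=(\Omega_\eta)_{oo}\{1/\operatorname{eff}_o(w)-1\}\le C\tau,$$

and in particular $\|w\|_2\le C$. For the vector $y$ in (A.6), we have $w^{*\top}\Sigma_\eta y=y_o$. Hence

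$$Cb^{-\gamma r}\|w\|_1\ge|w^\top\Sigma_\eta y|\ge|y_o|-C\sqrt\tau\,b^{(1/2-\gamma)r}.$$

Take the largest $r\in\{1,\dots,L\}$ for which the last term is at most $|y_o|/2$. Then $\|w\|_1\ge cb^{\gamma r}$ and $b^r\ge c\min\{p,\tau^{-1/(1-2\gamma)}\}$, as required. If there is no such $r$, then $\tau$ is bounded away from zero, and the claim follows from $\|w\|_1\ge\|w\|_2$. □
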